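\documentclass[a4paper,fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\Bin{\mathrm{Bin}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{\textbf{A Short Proof of the Size Theorem for Verifying Weak Stochastic Transitivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Toyoda (2026) that the size of the likelihood-ratio test for verifying weak stochastic transitivity tends to a chi-bar-square tail probability, however fast the number of items grows. We compute the size exactly before taking any limit. One derivative shows that, for three items, the worst case is a vertex of a cube, and the vertices are compared by symmetry. The resulting formula involves two symmetric binomial variables and does not depend on the number of items. The theorem then follows from the central limit theorem for a fair coin.
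\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem of certifying, from repeated pairwise comparisons, that a set of items can be ranked. The property to be certified is weak stochastic transitivity (WST): the relation ``wins with probability at least one half'' should be transitive. It can fail in practice \citep{tversky1969}.

A test that takes WST as its null hypothesis, such as that of \citet{iverson1985}, can refute the property but cannot confirm it. For confirmation the hypotheses must be exchanged. \citet{haddenhorst2021} gave a sequential procedure for win probabilities that stay away from $1/2$. \citet{toyoda2026} studied the likelihood-ratio test without this restriction. The main theorem of that paper gives the limit of its size, for any number of items.

The proof in \citet{toyoda2026} reduces the problem to three items and then uses thirteen lemmas. It divides the null set into a shrinking neighborhood of $(1/2,1/2,1/2)$ and its complement. On the neighborhood, it passes to a Gaussian model by a uniform expansion of the statistic, a smoothing argument and a Wasserstein bound in the central limit theorem. It then maximizes the Gaussian rejection probability by moving the mean from one coordinate to another. We know of no other proof of the theorem.

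In related work, \citet{gail1985} solved the same Gaussian maximization problem when testing whether independent normal means share a sign. Their least-favorable mean is $(\infty,0,\dots,0)$. See \citet[Section 4.2]{kim2026}, on whose account we rely, for this result and for extensions to correlated estimators. Quoting it would shorten the earlier proof, but would leave the maximization to the reference and would still require a Gaussian approximation that is uniform in the parameter.

We instead maximize in the binomial model itself, where the parameter set is a compact cube. Theorem \ref{thm:exact} gives the exact size for each sample size, which to our knowledge is new. Theorem \ref{thm:type1}, the main theorem of \citet{toyoda2026} in its full generality, is an immediate consequence. Our tool, Lemma \ref{lem:endpoint}, is an instance of the classical variation-diminishing property of the binomial family \citep{karlin1968}, which has long been used to study power functions \citep{brown1981}. We prove it directly in a few lines. The bound by a single violating triple is the intersection--union argument \citep{berger1982}. Its use here, the closed form of the statistic and the extremal configuration are all taken from \citet{toyoda2026}, and are proved again below.

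Section \ref{sec:problem} sets up the test, Section \ref{sec:theory} presents the theorems, and Section \ref{sec:conclusion} closes the paper. The two appendices contain complete proofs.

\section{Problem Statement}\label{sec:problem}
\subsection{Model}
Each pair among $m\geq3$ items is compared $n$ times, and all outcomes are independent. Item $i$ wins a comparison with item $j$ with probability $p_{ij}=1-p_{ji}$, and $\hat p_{ij}=1-\hat p_{ji}$ is the observed fraction of such wins. The parameter $p=(p_{ij})_{i<j}$ ranges over $\Theta_m=[0,1]^{m(m-1)/2}$.

\begin{defi}
A parameter $p$ satisfies WST if there are no distinct $i,j,k$ with $p_{ij}\geq1/2$, $p_{jk}\geq1/2$ and $p_{ki}>1/2$.
\end{defi}

The null set $\cH_{0m}$ consists of the $p\in\Theta_m$ that do not satisfy WST.

\subsection{Likelihood-ratio test}
The test declares WST when
\begin{align*}
T_{n,m}=2\log\frac{\sup_{p\in\Theta_m}L(p)}{\sup_{p\in\cH_{0m}}L(p)},\qquad
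L(p)=\prod_{i<j}p_{ij}^{n\hat p_{ij}}\,p_{ji}^{n\hat p_{ji}},
\end{align*}
exceeds a given $c>0$. To write the statistic explicitly, put $K(x)=x\log(2x)+(1-x)\log(2-2x)$ on $[0,1]$, with $0\log0=0$. This function is symmetric about $1/2$ and increases from $0$ to $\log2$ on $[1/2,1]$. Set
\begin{align}
&D_n^+(x)=2nK(x)\mathbf{1}\{x>1/2\},\qquad D_n^-(x)=D_n^+(1-x),\notag\\
&G_n(x_1,x_2,x_3)=\min\left(\sum_{l=1}^3D_n^-(x_l),\ \sum_{l=1}^3D_n^+(x_l)\right).\label{eq:G}
\end{align}
A direct calculation, recorded in Lemma \ref{lem:formula}, gives
\begin{align}\label{eq:T}
T_{n,m}=\min_{i<j<k}G_n(\hat p_{ij},\hat p_{jk},\hat p_{ki}).
\end{align}

\section{Theory}\label{sec:theory}
Let $U_n$ and $V_n$ be the fractions of heads in two independent runs of $n$ fair coin tosses, and define
\begin{align*}
\beta_n(c)=\Pro\bigl(D_n^+(U_n)+D_n^+(V_n)>c\bigr).
\end{align*}
Since heads and tails can be interchanged, $D_n^-$ in place of $D_n^+$ gives the same number.

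\subsection{Exact Type I error}
Our first result identifies $\beta_n(c)$ as the size of the test.

\begin{thm}\label{thm:exact}
If $n\geq1$, $m\geq3$ and $0<c<2n\log2$, then
\begin{align*}
\sup_{p\in\cH_{0m}}\Pro_p(T_{n,m}>c)=\beta_n(c).
\end{align*}
\end{thm}

Appendix \ref{proof:exact} contains the proof. The idea is that $G_n$ cannot decrease when one argument moves away from $1/2$, in either direction. As a function of one win probability, the chance that $G_n$ exceeds $c$ therefore first falls and then rises. On $[1/2,1]$ it is largest at an endpoint, so only fair coins and sure wins need to be examined.

\begin{rem}\textbf{Reduction to three items.}
One of the two sums in \eqref{eq:G} has at most one nonzero term, so the test never rejects when $c\geq2n\log2$. Together with Theorem \ref{thm:exact}, this shows that the size is independent of $m$ for every $c>0$. We thus recover Theorem 1 of \citet{toyoda2026}.
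\end{rem}

\begin{rem}\textbf{Finite-sample critical values.}
The number $\beta_n(c)$ is a sum of at most $(n+1)^2$ terms, and any $c>0$ with $\beta_n(c)\leq\alpha$ gives a test of level $\alpha$ for all $m$. This can matter for small $n$. For example, $D_4^+(3/4)\approx1.05$ and $D_4^+(1)\approx5.55$, so at $n=4$ the asymptotic $5\%$ critical value $c\approx4.23$ has size $1-(15/16)^2\approx0.121$.
\end{rem}

\subsection{Asymptotic Type I error}
Letting $n\to\infty$ in Theorem \ref{thm:exact} yields the main theorem.

\begin{thm}[{\citealp[Theorem 2]{toyoda2026}}]\label{thm:type1}
For every $c>0$ and every sequence of integers $m_n\geq3$,
\begin{align*}
\lim_{n\to\infty}\sup_{p\in\cH_{0m_n}}\Pro_p(T_{n,m_n}>c)=\frac12\Pro(\chi_1^2>c)+\frac14\Pro(\chi_2^2>c).
\end{align*}
\end{thm}

Appendix \ref{proof:type1} contains the proof. No uniform approximation is needed, because $\beta_n(c)$ involves neither $p$ nor $m$.

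\section{Conclusion}\label{sec:conclusion}
We have shown that the configuration found to be asymptotically least favorable by \citet{toyoda2026} is least favorable at every sample size. This reduces the size theorem to the central limit theorem for a fair coin and also supplies finite-sample critical values. The argument uses the fact that WST compares each win probability with the fixed number $1/2$. Strong stochastic transitivity compares win probabilities with one another, and we do not know whether the corresponding test has an equally simple size.

\appendix
\section{Proofs of Theorems}
\subsection{Proof of Theorem \ref{thm:exact}}\label{proof:exact}
Call a function on $[0,1]$ \emph{V-shaped} if it is non-increasing on $[0,1/2]$ and non-decreasing on $[1/2,1]$.

\begin{proof}
\emph{Upper bound.} For $r\in[1/2,1]^3$, let $X_1,X_2,X_3$ be independent with $nX_l\sim\Bin(n,r_l)$, and put
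\begin{align*}
\pi(r)=\Pro\bigl(G_n(X_1,X_2,X_3)>c\bigr).
\end{align*}
If $p\in\cH_{0m}$, then $r=(p_{ij},p_{jk},p_{ki})\in[1/2,1]^3$ for some distinct $i,j,k$. Lemma \ref{lem:formula} gives $T_{n,m}\leq G_n(\hat p_{ij},\hat p_{jk},\hat p_{ki})$, so $\Pro_p(T_{n,m}>c)\leq\pi(r)$. We show that $\pi\leq\beta_n(c)$ on the whole cube.

Both $D_n^-$ and $D_n^+$ are V-shaped. This property survives adding a constant, taking a minimum, applying a non-decreasing function, and averaging. Hence
\begin{align*}
h(x)=\Pro\bigl(G_n(x,X_2,X_3)>c\bigr)
\end{align*}
is V-shaped. It does not depend on $r_1$, and $\pi(r)=\E h(X_1)$. By Lemma \ref{lem:endpoint}, we can move $r_1$ to one of $1/2$ and $1$ without decreasing $\pi$. Treating $r_2$ and $r_3$ in turn, we may assume that $r\in\{1/2,1\}^3$. Two coordinates of $r$ are then equal, and since $G_n$ is symmetric we may take $r_1=r_2$.
\begin{itemize}
\item Suppose that $r_1=r_2=1/2$. From \eqref{eq:G},
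\begin{align*}
G_n(X_1,X_2,X_3)\leq
\begin{cases}
D_n^-(X_1)+D_n^-(X_2)&\text{if }X_3\geq1/2,\\
D_n^+(X_1)+D_n^+(X_2)&\text{if }X_3<1/2.
\end{cases}
\end{align*}
Each sum on the right is independent of $X_3$ and exceeds $c$ with probability $\beta_n(c)$. Conditioning on $X_3$ gives $\pi(r)\leq\beta_n(c)$.
\item Suppose that $r_1=r_2=1$. Then $X_1=X_2=1$ a.s., so $G_n(X_1,X_2,X_3)\leq D_n^-(X_3)$. The last variable is zero if $r_3=1$ and is distributed as $D_n^+(U_n)$ if $r_3=1/2$. Again $\pi(r)\leq\beta_n(c)$.
\end{itemize}

\emph{Lower bound.} Take $p_{12}=p_{23}=1/2$ and $p_{ij}=1$ for all other $i<j$. The items $3,2,1$ violate WST, so $p\in\cH_{0m}$. The following statements hold a.s. Every triple $i<j<k$ has $\hat p_{ki}=0$, so its $D_n^-$ sum in \eqref{eq:G} is at least $2n\log2>c$. Every such triple except $(1,2,3)$ has $k\geq4$ and thus $\hat p_{jk}=1$, so its $D_n^+$ sum also exceeds $c$. By \eqref{eq:T}, the test therefore rejects exactly when the one remaining sum, $D_n^+(\hat p_{12})+D_n^+(\hat p_{23})$, exceeds $c$. This event has probability $\beta_n(c)$.
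\end{proof}

\subsection{Proof of Theorem \ref{thm:type1}}\label{proof:type1}
\begin{proof}
Once $2n\log2>c$, Theorem \ref{thm:exact} shows that the supremum equals $\beta_n(c)$, whatever $m_n$ is. Since $K(1/2)=K'(1/2)=0$ and $K''(1/2)=4$, we have $K(x)=2(x-1/2)^2\rho(x)$ for a continuous $\rho$ with $\rho(1/2)=1$. The central limit theorem and Slutsky's lemma give
\begin{align*}
D_n^+(U_n)=\max\bigl(2\sqrt n\,(U_n-1/2),\,0\bigr)^2\rho(U_n)\xrightarrow{d}\max(Z,0)^2,\qquad Z\sim N(0,1).
\end{align*}
The limit law is an equal mixture of the point mass at zero and $\chi_1^2$. By independence, $D_n^+(U_n)+D_n^+(V_n)$ converges in distribution to the mixture of that point mass, $\chi_1^2$ and $\chi_2^2$ with weights $1/4$, $1/2$ and $1/4$. This law has no atom at $c>0$, so $\beta_n(c)\to\frac12\Pro(\chi_1^2>c)+\frac14\Pro(\chi_2^2>c)$.
\end{proof}

\section{Lemmas and their Proofs}

\begin{lem}\label{lem:formula}
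The statistic $T_{n,m}$ is the minimum of $G_n(\hat p_{ij},\hat p_{jk},\hat p_{ki})$ over all distinct $i,j,k$. The minimum may be restricted to $i<j<k$.
\end{lem}
\begin{proof}
The closure of $\cH_{0m}$ is the union, over distinct $i,j,k$, of the sets
\begin{align*}
A_{ijk}=\{p\in\Theta_m:p_{ij},p_{jk},p_{ki}\geq1/2\}.
\end{align*}
As $L$ is continuous, we may maximize it over this union. The factor of $L$ belonging to the pair $\{i,j\}$ increases in $p_{ij}$ up to $\hat p_{ij}$ and decreases afterwards. The constraint $p_{ij}\geq1/2$ thus has no effect if $\hat p_{ij}\geq1/2$, and otherwise moves the maximizer to $1/2$. In both cases it lowers the maximum of $2\log L$ by $D_n^-(\hat p_{ij})$.

The loss from restricting to $A_{ijk}$ is therefore $D_n^-(\hat p_{ij})+D_n^-(\hat p_{jk})+D_n^-(\hat p_{ki})$. A cyclic shift of $i,j,k$ leaves this sum unchanged, and a reversal replaces $D_n^-$ by $D_n^+$. The smallest loss among the orderings of three given items is thus $G_n(\hat p_{ij},\hat p_{jk},\hat p_{ki})$, whichever ordering is used to write it. Minimizing over the three items gives both claims.
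\end{proof}

\begin{lem}\label{lem:endpoint}
Let $h$ be V-shaped, and let $B(r)=\E h(X)$ with $nX\sim\Bin(n,r)$. Then $B(r)\leq\max(B(1/2),B(1))$ for all $r\in[1/2,1]$.
\end{lem}
\begin{proof}
Put $d_k=h((k+1)/n)-h(k/n)$ and $a=(n-1)/2$. Differentiating the polynomial $B(r)=\sum_{k=0}^n h(k/n)\binom nk r^k(1-r)^{n-k}$ gives, for $0<r<1$,
\begin{align*}
B'(r)&=n\sum_{k=0}^{n-1}\binom{n-1}{k}d_k\,r^k(1-r)^{n-1-k}\\
&=n\bigl(r(1-r)\bigr)^{a}\sum_{k=0}^{n-1}\binom{n-1}{k}d_k\left(\frac{r}{1-r}\right)^{k-a}.
\end{align*}
If $k<a$, then $k+1\leq n/2$ and so $d_k\leq0$. If $k>a$, then $k\geq n/2$ and so $d_k\geq0$. A term with $k=a$ is constant. Every term of the last sum is therefore non-decreasing in $r$, so once $B'$ is positive it stays positive on the rest of $(0,1)$. Now if $r\in(1/2,1]$ and $B(r)>B(1/2)$, then $B'$ is positive somewhere in $(1/2,r)$, and hence $B(r)\leq B(1)$.
\end{proof}

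\end{document}
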